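# Early stopping and sub-sampling: A sharp threshold for finding the stopping time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stopping rule of Raskutti, Wainwright and Yu for kernel gradient descent ignores the responses, but it uses every eigenvalue of the kernel matrix. We ask how many design points must be examined in order to know where this rule stops. Let $\tau$ be its stopping time, measured by the sum of the step sizes, and let $d$ be the associated statistical dimension. We prove that the answer is a constant times $\tau/\log d$, and we determine the constant. For instance, $\tau$ can be located within a factor of two from $a\tau/\log d$ points, for every bounded kernel and every design, if $a>\log^2(1+\sqrt2)$, and no procedure can do so for smaller $a$. The obstruction carries over to the regression problem: for small $a$, the best stopping time available from such a sub-sample inflates the worst-case prediction error by a factor of order $a^{-1/2}$. We also show that the eigenvalues of the sub-sampled matrix are not enough, since any function of them needs order $\tau$ points. A parallel threshold holds for the effective dimension of kernel ridge regression.

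## 1 Introduction

Early stopping is attractive because it regularizes an estimator while saving computation. The saving is real only if the stopping time is itself cheap to find. For gradient descent in a reproducing kernel Hilbert space, Raskutti, Wainwright and Yu [13] proposed a rule based on the local Rademacher complexity, and proved that it gives minimax rates for Sobolev and finite-rank kernels. The same complexity has since been used for kernel boosting [16], smoothed discrepancy rules [1] and randomized sketches [18]. The rule needs no hold-out data and never looks at the responses. It does require the spectrum of the full kernel matrix, and its authors suggest sub-sampling as a possible remedy.

Sub-sampling of kernel matrices has been studied extensively (e.g., [2, 5, 14]), mainly as a way to approximate the matrix itself. This theory shows that the effective dimension at regularization level $1/t$ can be estimated within a constant factor from order $t\log t$ points [14, Lemma 1]. Order $\tau\log\tau$ points therefore suffice to locate a stopping time $\tau$. A stopping time, however, is a single number, and finding it may be easier than approximating the matrix. This leads to our question: how much of the design does one have to see in order to know when to stop?

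We answer this question with the exact constant. Writing $d$ for the statistical dimension at time $\tau$, we show that $a\tau/\log d$ points determine $\tau$ up to a factor $\kappa^*(a)$, and no better. The function $\kappa^*$ is the value of an approximation problem for entire functions of exponential type, and it equals $\coth^2\sqrt a$ for $a\le2$. In particular, the number of points needed is of smaller order than the number of iterations to be run.

Our first result (Theorem 1) establishes this threshold. Its upper bound is non-asymptotic, and makes no assumption on the eigenvalues, the eigenfunctions or the design. Our second result (Theorem 2) determines, up to universal constants, the loss in prediction error caused by too small a sub-sample. Proposition 1 shows that no function of the eigenvalues of a sub-sampled matrix attains even the optimal order. Proposition 2 gives the exact threshold for kernel ridge regression.

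Logarithmic savings in sample size are familiar from the estimation of unseen species and other symmetric properties of discrete distributions [7, 8, 11, 15, 17], which correspond to the kernel $1\{x=x'\}$. We borrow several ideas from that work. The duality between linear estimators and pairs of indistinguishable priors is developed by Wu and Yang [17] and by Polyanskiy and Wu [12]. Bessel functions appear in [11], and Laguerre polynomials in [12]. Our statistic is built from the increasing-cycle sums of Kong and Valiant [10], whose variance bounds concern linear images of vectors with independent coordinates. To obtain the exact constant for arbitrary kernels, we prove a variance inequality for these sums by a martingale argument for random matrix products, in the spirit of [9].

## 2 Background and problem formulation

We first recall the stopping rule, then describe the sampling model and the approximation problem that governs it.

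### 2.1 Gradient descent and the critical time

Let $\mathbb K$ be a positive semidefinite kernel with $\mathbb K(x,x)\le1$, and let $\mathcal H$ be its Hilbert space. At fixed design points $x_1,\dots,x_n$ we observe $y_i=f^*(x_i)+w_i$, where $\|f^*\|_{\mathcal H}\le1$ and the $w_i$ are independent $N(0,\sigma^2)$ variables. The empirical kernel matrix $K$ has entries $\mathbb K(x_i,x_j)/n$ and eigenvalues $\lambda_1,\dots,\lambda_n$. We assume $K\neq0$.

Fix non-increasing step sizes $\alpha_k\in(0,1]$ whose running sums $\eta_k=\sum_{i<k}\alpha_i$ diverge. Starting from $f_0=0$, gradient descent updates the vector of fitted values by $f_{k+1}=f_k+\alpha_kK(y-f_k)$. In an eigenbasis of $K$, the mean squared error at the design points is
$$
\|f_k-f^*\|_n^2=\sum_j\Big(\varrho_{kj}\theta_j-(1-\varrho_{kj})\frac{\sigma z_j}{\sqrt n}\Big)^2,\qquad \varrho_{kj}=\prod_{i<k}(1-\alpha_i\lambda_j). \tag{1}
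$$
Here the $z_j$ are independent standard normals, and the coordinates $\theta_j$ of $f^*$ satisfy $\sum_j\theta_j^2/\lambda_j\le1$, with $\theta_j=0$ when $\lambda_j=0$. Lemma 3 of [13] gives
$$
\varrho_{kj}^2\le\frac1{2e\eta_k\lambda_j},\qquad \tfrac12\min\{1,\eta_k\lambda_j\}\le1-\varrho_{kj}\le\min\{1,\eta_k\lambda_j\}. \tag{2}
$$

The critical radius $\widehat\varepsilon_n$ of [13] is the positive solution of $[n^{-1}\sum_j\min\{\lambda_j,\varepsilon^2\}]^{1/2}=\varepsilon^2/(2e\sigma)$. We work with the *critical time* $\tau=\widehat\varepsilon_n^{-2}$, which is characterized by
$$
\tau D(\tau)=A,\qquad\text{where}\quad D(t)=\sum_j\min\{1,t\lambda_j\},\quad A=\frac n{(2e\sigma)^2}. \tag{3}
$$
The rule of [13] stops at the last iteration with $\eta_k\le\tau$. We call $d=D(\tau)=A/\tau$ the *statistical dimension*. Since $D(t)\le t$, we have $d\le\sqrt A\le\tau$.

### 2.2 Sampling rules

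A *sampling rule* knows $\mathbb K$, $n$ and $\sigma$. It selects indices one at a time, possibly adaptively and at random, and reads the pair $(x_i,y_i)$ at each. It then halts and returns a number. We say that a run *stays within budget $a$* if it reads at most $a\tau/\log d$ points. The rule is not told $\tau$ or $d$.

For lower bounds we fix $\sigma$, and call a sequence $t_n$ *admissible* if $t_n/\sqrt n\to\infty$ and $t_n/n\to0$. This excludes only the two ends of the range $\sqrt A\le\tau\le A$ in which $d\ge1$. All our lower bounds use the linear kernel on the unit ball of $\mathbb R^{n+1}$.

### 2.3 A band-limited approximation problem

For $\kappa\ge1$, put $\phi_\kappa(v)=\min\{\kappa,\kappa^2v\}$. By (3),
$$
\tau\le t\iff\sum_j\phi_1(t\lambda_j)\ge\frac At,\qquad\qquad \tau\ge\kappa t\iff\sum_j\phi_\kappa(t\lambda_j)\le\frac At. \tag{4}
$$
These two cases can be told apart if we can estimate $\sum_jg(t\lambda_j)$ for some $g$ lying strictly between $\phi_1$ and $\phi_\kappa$. The functions for which this turns out to be possible are band-limited in $\sqrt v$.

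Let $\mathcal B_a$ be the space of entire functions $g$, real and bounded on $[0,\infty)$, such that $g(0)=0$ and $u\mapsto g(u^2)$ has exponential type at most $2\sqrt a$. Define
$$
\kappa^*(a)=\inf\big\{\kappa\ge1:\ \phi_1\le g\le\phi_\kappa\text{ on }[0,\infty)\text{ for some }g\in\mathcal B_a\big\}.
$$

**Lemma 1.** *The function $\kappa^*$ is continuous and non-increasing on $(0,\infty)$. It satisfies $\kappa^*(a)\ge\coth^2\sqrt a$, with equality for $a\le2$. As $a\to\infty$, we have $\kappa^*(a)-1\asymp a^{-1/2}$.*

The proof is in Appendix A.

## 3 Main results and their consequences

### 3.1 The threshold and its effect on the prediction error

Our rule uses the following statistics. Draw $N\sim\mathrm{Poisson}(m)$ design points uniformly with replacement; we call this a *sample of rate $m$*. Let $G$ be the $N\times N$ matrix of their kernel values, and let $U$ be its strictly upper triangular part. The increasing-cycle sums of [10] are
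$$
C_k=\operatorname{trace}(U^{k-1}G)=\sum_{i_1<\dots<i_k}G_{i_1i_2}G_{i_2i_3}\cdots G_{i_ki_1}.
$$
For a suitable band-limited $g$, the rule computes
$$
\widehat S=\sum_{k=1}^Ng^{(k)}(0)\,(t/m)^k\,C_k \tag{5}
$$
along a geometric grid of times $t$, enlarging the sample as it goes. It halts once $\widehat S\ge A/t$.

**Theorem 1.** *Let $a>0$ and $\kappa\geq1$.*

*(a) If $\kappa>\kappa^*(a)$, there are a sampling rule that ignores the responses and constants $c_1,c_2>0$, depending only on $(a,\kappa)$, with the following property. For every kernel, design and noise level with $d\ge2$, with probability at least $1-c_1d^{-c_2}$ the rule stays within budget $a$ and returns $\widetilde\tau$ satisfying*
$$
\widetilde\tau\le\tau\le\kappa\widetilde\tau. \tag{6}
$$

*(b) If $\kappa<\kappa^*(a)$, then for every sampling rule and every admissible $t_n$, there are designs with $\tau\asymp t_n$ on which, with $f^*=0$, the probability of both staying within budget $a$ and satisfying (6) is at most $\frac12+o(1)$.*

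**Remarks.** The designs in part (b) consist of zeros and standard basis vectors. Thus arbitrary correlations between the feature vectors make the problem no harder than it is for orthogonal ones, even in the leading constant.

Theorem 1 leaves open the possibility that some other stopping time, easier to find than $\tau$, predicts equally well. The next result rules this out.

**Theorem 2 (Prediction error).** *There are universal constants $a_0,c>0$ such that the following hold.*

*(a) For every $a>0$, there is a sampling rule that ignores the responses and returns an iteration $\widetilde T$ with the following property. Whenever $d\ge2$, with probability at least $1-c_1d^{-c_2}$ it stays within budget $a$ and*
$$
\mathbb E_w\|f_{\widetilde T}-f^*\|_n^2\le\sqrt{\kappa^*(a)}\;\widehat\varepsilon_n^2 .
$$
*Here $c_1,c_2>0$ depend only on $a$.*

*(b) Let $a\le a_0$. For every sampling rule that returns an iteration $\widetilde T$, and every admissible $t_n$, there are designs with $\tau\asymp t_n$ and functions $f^*$ with $\|f^*\|_{\mathcal H}\le1$ for which, with probability at least $\frac12-o(1)$, either the rule exceeds budget $a$ or*
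$$
\|f_{\widetilde T}-f^*\|_n^2\ge c\sqrt{\kappa^*(a)}\;\widehat\varepsilon_n^2 .
$$

In both parts, gradient descent is run on all $n$ observations. Only the choice of $\widetilde T$ is restricted to the sub-sample. For small $a$, the inflation factor is $\sqrt{\kappa^*(a)}=\coth\sqrt a\sim a^{-1/2}$.

### 3.2 Consequences for specific accuracies and kernels

Let $a^*(\kappa)$ be the infimum of the budgets for which the conclusion of Theorem 1(a) holds. Combining Theorem 1 with Lemma 1 gives its value.

**Corollary 1.** *For $\kappa\ge1.27$, we have $a^*(\kappa)=\operatorname{artanh}^2(\kappa^{-1/2})$. In particular,*
$$
a^*(2)=\log^2(1+\sqrt2)\approx0.777 .
$$
*As $\epsilon\to0$, we have $a^*(1+\epsilon)\asymp\epsilon^{-2}$.*

**Polynomial eigendecay.** Suppose that $\lambda_j\asymp j^{-2\nu}$ with $\nu>1/2$, and that $\sigma$ is fixed. Then $\tau\asymp n^{2\nu/(2\nu+1)}$ and $\log d\sim(\log n)/(2\nu+1)$. For large $n$, the rule locates $\tau$ within a factor of two from at most $0.78\,(2\nu+1)\,\tau/\log n$ points, without being told $\nu$. It evaluates $o(n^2)$ kernel entries, fewer than a single gradient step uses.

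### 3.3 Comparison with rules based on sub-sampled eigenvalues

The most direct approach is to compute the eigenvalues of a random principal submatrix of $K$ and substitute them into (3), perhaps after correcting their bias. No such correction can recover the factor $\log d$.

**Proposition 1.** *For every $\kappa>1$ there is an $s_0>0$ with the following property. Let $t_n$ be admissible and let $m\le s_0t_n$. There are two random designs such that:*

- *with probability tending to one, both have $\tau\asymp t_n$, the first has $\tau\le t_n$, and the second has $\tau\ge\kappa t_n$;*
- *the laws of the spectrum of a uniformly chosen $m\times m$ principal submatrix of $K$ differ by $o(1)$ in total variation.*

The proof uses the classical difficulty of telling mixed from compound Poisson laws [6]. The statistic (5) avoids it because it is not a function of the eigenvalues of $G$.

### 3.4 Connections to kernel ridge regression

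In [13], the running sum of step sizes plays the role of an inverse ridge penalty. The ridge counterpart of $D(t)$ is the effective dimension $\mathcal N(t)=\sum_jt\lambda_j/(1+t\lambda_j)$. Its threshold has a closed form for every budget.

**Proposition 2.** *Let $a>0$ and $\kappa>1$, and consider testing $\mathcal N(t)\ge r$ against $\mathcal N(t)\le r/\kappa$.*

*(a) If $\kappa>\coth^2\sqrt a$, then for all $t>0$ and $r\ge2$, a sample of rate $at/\log r$ gives a test with error probability at most $c_1r^{-c_2}$. Here $c_1,c_2>0$ depend only on $(a,\kappa)$.*

*(b) If $\kappa<\coth^2\sqrt a$, and $r\to\infty$, $r=o(t)$ and $t=o(n)$, then every rule that reads at most $at/\log r$ points has worst-case error probability at least $\frac12-o(1)$.*

## 4 Proofs

We use three pieces of notation throughout. First, let
$$
\mathcal J(z)=\sum_{k\ge0}\frac{(-z)^k}{(k!)^2}=J_0(2\sqrt z),
$$
where $J_0$ is the Bessel function. For $z\ge0$ we have $0\le1-\mathcal J(z)\le\min\{2,z\}$. The function $v\mapsto1-\mathcal J(vy)$ belongs to $\mathcal B_y$.

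Second, define an entire function $\chi$ by letting $\chi(u^2)$ be the squared characteristic function of a fixed smooth even density supported in $[-1,1]$. On $[0,\infty)$, it decreases faster than every power, and $0\le1-\chi(v)\le\min\{1,v\}$. The function $v\mapsto1-\chi(\delta v)$ belongs to $\mathcal B_\delta$.

Third, a *gauge* is a bounded, concave, Lipschitz function $h\not\equiv0$ on $[0,\infty)$ with $h(0)=0$. A gauge is non-decreasing, and $h/\phi_1$ extends to a positive continuous function on $[0,\infty]$. We write $\bar h(v)=h(v)/v$. All such ratios are defined at $v=0$ by continuity.

### 4.1 Proof of Theorem 1

The proof rests on three lemmas. The first turns a band-limited function into a test.

**Lemma 2 (Testing).** *Let $h_0,h_1$ be gauges, let $0<b<a$, and let $\epsilon>0$. Suppose that some $g\in\mathcal B_b$ satisfies $(1+2\epsilon)h_0\le g\le(1-2\epsilon)h_1$. For all $t>0$ and $r\ge2$, a sample of rate $at/\log r$ gives a test of*
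$$
\sum_jh_0(t\lambda_j)\ge r\qquad\text{against}\qquad\sum_jh_1(t\lambda_j)\le r
$$
*with error probability at most $c_1r^{-c_2}$. The constants $c_1,c_2>0$ do not depend on $t$, $r$, the kernel or the design.*

The other two lemmas show that no test exists when there is no such function. Call two finite measures $\pi_0,\pi_1$ on $[0,\infty)$ *$b$-matched* if all their moments are finite and
$$
\int\frac{1-\mathcal J(vy)}v\,d(\pi_0-\pi_1)(v)=0\qquad\text{for }0\le y\le b. \tag{7}
$$
Dividing by $y$ and letting $y\to0$ shows that matched measures have equal mass.

**Lemma 3 (Duality).** *Let $h_0\le h_1$ be gauges, let $b>a>0$, and let $\epsilon>0$. Suppose that no $g\in\mathcal B_b$ satisfies $h_0\le g\le(1+\epsilon)h_1$. Then for some $b'>a$ there is a $b'$-matched pair with $\int\bar h_0\,d\pi_0>1>\int\bar h_1\,d\pi_1$.*

**Lemma 4 (Indistinguishable designs).** *Let $\pi_0,\pi_1$ be $b$-matched, and let $0<a<b$. Suppose that $r\to\infty$, $r=o(t)$ and $t=o(n)$. There are exchangeable random designs, indexed by $i\in\{0,1\}$ and taking values in $\{0,e_1,\dots,e_n\}$, with $o_P(n)$ non-zero points, such that:*

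*(i) for every gauge $h$, under design $i$ we have $r^{-1}\sum_jh(t\lambda_j)\to\int\bar h\,d\pi_i$ in probability;*

*(ii) the laws of the first $\lceil at/\log r\rceil$ points of the two designs differ by $o(1)$ in total variation.*

We deduce the theorem first. Lemma 2 is proved afterwards, and Lemmas 3 and 4 in Appendix B.

**Part (a).** By continuity of $\kappa^*$, choose $b<a'<a$ and $\kappa^*(b)<\kappa''<\kappa'<\kappa$. Some $g\in\mathcal B_b$ satisfies
$$
\phi_1\le g\le\phi_{\kappa''}\le(\kappa''/\kappa')\phi_{\kappa'}.
$$
A constant multiple of $g$ meets the hypothesis of Lemma 2 for the gauges $(\phi_1,\phi_{\kappa'})$. By (4), taking $r=A/t$ gives a test of $\tau\le t$ against $\tau\ge\kappa't$ from a sample of rate $a't/\log r$.

Choose $\rho>1$ with $\rho\kappa'\le\kappa$ and $\rho a'<a$. For $i=0,1,\dots$, put
$$
t_i=\rho^i\sqrt A,\qquad r_i=A/t_i,\qquad m_i=a't_i/\log r_i .
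$$
Run the tests at $t_0,t_1,\dots$ on nested samples of rates $m_0<m_1<\cdots$, generated by one Poisson process. Halt at the first $i$ for which $r_i<2$ or the test declares $\tau\le t_i$. Return $\widetilde\tau=t_i/\rho$.

By enlarging $c_1$, we may assume that $d$ is large. Let $i^*$ be the first index with $t_{i^*}\ge\tau$. Then $t_{i^*}\le\rho\tau$ and $r_{i^*}\ge d/\rho\ge2$. Summing a geometric series, the probability that some test up to $i^*$ errs is $O(d^{-c_2})$. If none errs, the rule halts at an index $i\le i^*$ with $\tau<\kappa't_i$, and (6) follows.

On this event, the number of points read is at most a Poisson variable with mean $m_{i^*}\le\rho a'\tau/\log(d/\rho)$. Since $\rho a'<a$ and $\tau\ge d$, Chebyshev's inequality shows that this variable exceeds $a\tau/\log d$ with probability $O((\log d)/d)$.

**Part (b).** Choose $\kappa'>\kappa$, $b>a$ and $\epsilon>0$ with $(1+\epsilon)\kappa'<\kappa^*(b)$. Since $(1+\epsilon)\phi_{\kappa'}\le\phi_{(1+\epsilon)\kappa'}$, Lemma 3 applies to $(\phi_1,\phi_{\kappa'})$. Apply Lemma 4 to the resulting pair, with $t=t_n$ and $r=A/t$.

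By (4), with probability tending to one, design 0 has $\tau\le t$ and design 1 has $\tau\ge\kappa't$. Both measures are non-zero, so both designs have $D(t)\asymp r$, and hence $\tau\asymp t$.

Let $m=\lceil at/\log r\rceil$, and let $E$ be the event that the rule halts within $m$ reads and returns $\widetilde\tau\le t$. The observations are exchangeable, so those at adaptively chosen distinct indices have the same law as the first ones. The responses are pure noise. Lemma 4(ii) therefore gives $\mathbb P_0(E)-\mathbb P_1(E)\to0$.

Call a run successful if it stays within budget and satisfies (6). The map $u\mapsto u/\log(A/u)$ is increasing for $u<A$, so success implies $E$ when $\tau\le t$. When $\tau\ge\kappa't$, success implies $\widetilde\tau>t$, and so excludes $E$. The two success probabilities thus sum to at most $1+o(1)$. Averaging yields a fixed design with the stated properties. ∎

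#### 4.1.1 Controlling the variance of the cycle sums

The sharp constant comes from the next inequality. The important feature is that the weight may be taken arbitrarily close to $e^{-y}$, which is the weight that appears in the lower bound.

**Lemma 5.** *For a sample of rate $m$, let $\widehat Q(y)=\sum_{k=1}^N(-1)^{k-1}C_ky^k/k!$. Then*
$$
\mathbb E\widehat Q(y)=\sum_j\big(1-\mathcal J(m\lambda_jy)\big),
$$
*and for every $s>0$,*
$$
\int_0^\infty e^{-(1+s)y}\operatorname{Var}\widehat Q(y)\,dy\le\frac{D\big(4m/(1+s)\big)}{s(1+s)}. \tag{8}
$$

*Proof.* Represent the design by feature vectors in the unit ball of $\mathbb R^n$ whose inner products are the kernel values. Their second-moment matrix has eigenvalues $\lambda_j$. By independence,
$$
\mathbb EC_k=\mathbb E\binom Nk\sum_j\lambda_j^k=\frac{m^k}{k!}\sum_j\lambda_j^k,
$$
which gives the mean. The bound $|C_k|\le\binom Nk$ justifies all interchanges of sums, integrals and expectations.

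Let $Z(\gamma)=\sum_k(-1)^{k-1}\gamma^kC_k$. For complex variables, write $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$. We claim that
$$
\operatorname{Var}Z(\gamma)\le\frac{D(2m\operatorname{Re}\gamma)}s\qquad\text{whenever }\operatorname{Re}(1/\gamma)=\frac{1+s}2. \tag{9}
$$
For such $\gamma$ we have $2\operatorname{Re}\gamma-|\gamma|^2=s|\gamma|^2$. In particular, $|1-\gamma v|\le1$ for $v\in[0,1]$.

Take an integer $R\ge m$. Let $\xi_1,\dots,\xi_R$ be independent, each equal to a uniformly chosen feature vector with probability $m/R$, and to zero otherwise. Define
$$
M_0=I,\qquad M_i=M_{i-1}(I-\gamma\xi_i\xi_i^T),\qquad P=\mathbb EM_1 .
$$
The matrix $P$ is normal with eigenvalues $1-\gamma m\lambda_j/R$, so it is a contraction.

The Doob martingale of $\operatorname{trace}M_R$ is $\operatorname{trace}(M_iP^{R-i})$. Its $i$th increment is the conditionally centered version of $-\gamma\,\xi_i^TP^{R-i}M_{i-1}\xi_i$. Therefore
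$$
\operatorname{Var}(\operatorname{trace}M_R)\le|\gamma|^2\sum_{i=1}^R\mathbb E\|M_{i-1}\xi_i\|^2 .
$$
On the other hand,
$$
\|M_{i-1}\|_F^2-\|M_i\|_F^2=\big(2\operatorname{Re}\gamma-|\gamma|^2\|\xi_i\|^2\big)\|M_{i-1}\xi_i\|^2\ge s|\gamma|^2\|M_{i-1}\xi_i\|^2 .
$$
The sum telescopes, and Jensen's inequality gives $\mathbb E\|M_R\|_F^2\ge\|P^R\|_F^2$. Hence
$$
\operatorname{Var}(\operatorname{trace}M_R)\le\frac1s\sum_j\Big(1-\big|1-\gamma m\lambda_j/R\big|^{2R}\Big)\le\frac{D(2m\operatorname{Re}\gamma)}s,
$$
where we used $1-q^R\le\min\{1,R(1-q)\}$ for $q\in[0,1]$.

Expanding the product shows that $\operatorname{trace}(I-M_R)$ is $Z(\gamma)$ computed from a sample of size $\mathrm{Bin}(R,m/R)$. As $R\to\infty$ it converges in law to $Z(\gamma)$. Variance is lower semicontinuous under convergence in law, so (9) follows.

Finally, $\int_0^\infty e^{-\zeta y}\widehat Q(y)\,dy=Z(1/\zeta)/\zeta$. Plancherel's theorem on the line $\zeta=(1+s)/2+i\omega$ shows that the left side of (8) equals
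$$
\frac1{2\pi}\int_{\mathbb R}\frac{\operatorname{Var}Z(1/\zeta)}{|\zeta|^2}\,d\omega .
$$
Now apply (9), together with $\operatorname{Re}(1/\zeta)\le2/(1+s)$ and $(2\pi)^{-1}\int|\zeta|^{-2}d\omega=1/(1+s)$. ∎

#### 4.1.2 Constructing the test

We now prove Lemma 2. We first modify $g$ so that it tends rapidly to a constant. Put $\beta=(1+2\epsilon)h_0(\infty)$, which is at most $(1-2\epsilon)h_1(\infty)$, and let
$$
\widetilde g(v)=\chi(\delta v)\,g(v)+(1-\chi(\delta v))\,\beta .
$$
There is a $V$ such that $(1+\epsilon)h_0\le\beta\le(1-\epsilon)h_1$ on $[V,\infty)$. On $[0,V]$ we have $|\widetilde g-g|\le C\delta v$. For small $\delta$, it follows that
$$
(1+\epsilon)h_0\le\widetilde g\le(1-\epsilon)h_1,\qquad \widetilde g\in\mathcal B_{b'},\qquad b'=(\sqrt b+\sqrt\delta)^2<a. \tag{10}
$$

Next we represent $\widetilde g$ by Bessel functions. The function $F=\beta-\widetilde g$ is integrable on $[0,\infty)$. The Fourier transform of $u\mapsto F(|u|^2)$ on $\mathbb R^2$ is $\pi W(|\omega|^2/4)$, where
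$$
W(y)=\int_0^\infty F(v)\mathcal J(vy)\,dv
$$
is bounded and continuous.

By the Phragmén–Lindelöf principle, $|F(z^2)|\le C\exp(2\sqrt{b'}\,|\operatorname{Im}z|)$ for $z\in\mathbb C$. For $(z_1,z_2)\in\mathbb C^2$ we have $|\operatorname{Im}\sqrt{z_1^2+z_2^2}|\le|\operatorname{Im}(z_1,z_2)|$. The Paley–Wiener–Schwartz theorem, applied to $F(z_1^2+z_2^2)$, shows that $W$ vanishes beyond $b'$. Fourier inversion and $\widetilde g(0)=0$ give
$$
\widetilde g(v)=\int_0^{b'}W(y)\big(1-\mathcal J(vy)\big)\,dy .
$$

Let $m=at/\log r$ and $s=m/t$, and define $\widehat S=\int_0^{b'}W(y)\widehat Q(y/s)\,dy$. Comparing Taylor coefficients shows that this is the statistic (5) for $\widetilde g$. By Lemma 5, its mean is $\sum_j\widetilde g(t\lambda_j)$. By the Cauchy–Schwarz inequality and (8),
$$
\operatorname{Var}\widehat S\le\|W\|_2^2\;s\int_0^{b'/s}\operatorname{Var}\widehat Q(y)\,dy\le\|W\|_2^2\,e^{(1+s)b'/s}D(4t)\le Cr^{b'/a}D(t).
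$$

The test declares the first hypothesis when $\widehat S\ge r$. Suppose that $S_0=\sum_jh_0(t\lambda_j)\ge r$. Then (10) gives $\mathbb E\widehat S-r\ge\epsilon S_0$, while $D(t)\le CS_0$. Under the second hypothesis, $r-\mathbb E\widehat S\ge\epsilon r$ and $D(t)\le Cr$. In both cases, Chebyshev's inequality bounds the error probability by $Cr^{b'/a-1}$. ∎

### 4.2 Proof of Theorem 2

**Part (a).** Apply Theorem 1(a) with $\kappa=2\kappa^*(a)$. Let $\widetilde T$ be the last iteration with $\eta_k\le\sqrt\kappa\,\widetilde\tau$. We may assume that $d$, and hence $\tau$, is large. Then (6) gives $\tau/(2\sqrt\kappa)\le\eta_{\widetilde T}\le\sqrt\kappa\,\tau$. By (1)–(3),
$$
\mathbb E_w\|f_{\widetilde T}-f^*\|_n^2\le\frac1{2e\eta_{\widetilde T}}+\frac{\sigma^2}nD(\eta_{\widetilde T})\le\Big(\frac1e+\frac1{4e^2}\Big)\frac{\sqrt\kappa}\tau\le\frac{\sqrt{\kappa^*(a)}}\tau .
$$

**Part (b).** We construct two indistinguishable designs. One penalizes stopping late, and the other penalizes stopping early. Since $\sqrt{\kappa^*(a)}\asymp a^{-1/2}$ for small $a$, it suffices to prove a lower bound of the form $c/(\sqrt a\,\tau)$.

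*A matched pair.* Put $b=2a$, $B=4\sqrt b$, $v_0=\sqrt a$, and $u_k=(k+\frac12)\pi/B$ for $k\in\mathbb Z$. For $0\le y\le b$, the function
$$
F(u)=\chi(bu^2)\,\frac{1-\mathcal J(u^2y)}{u^2}
$$
is square integrable and has exponential type at most $B$. The sampling theorem gives
$$
F(u)=\sum_kF(u_k)\,\frac{\sin B(u-u_k)}{B(u-u_k)} .
$$
Taking $u=\sqrt{v_0}$, we obtain a signed measure
$$
\mu=\chi(bv_0)\,\delta_{v_0}-\sum_k\beta_k\,\delta_{u_k^2},\qquad|\beta_k|\le\chi\big(\pi^2(k+\tfrac12)^2/16\big),
$$
that annihilates every integrand in (7). Thus $\pi_0=2\mu_+$ and $\pi_1=2\mu_-$ are $b$-matched.

We have $u_k^2\ge1/(13a)$, and $\sum_k|\beta_k|\le C_0$ for a universal constant $C_0$. Put $\kappa=1/(52C_0a)$. If $a_0$ is small enough, then $\kappa>1$ and
$$
\pi_0(\{v_0\})\ge\tfrac32,\qquad\tfrac32\le\int\bar\phi_1\,d\pi_0\le3,\qquad\int\bar\phi_\kappa\,d\pi_1\le\tfrac12. \tag{11}
$$

*The designs.* Apply Lemma 4 with $t=t_n$ and $r=A/t$, and put $\eta^\circ=t/v_0$. In both designs, change each zero point to $e_{n+1}$ independently with probability $1/(4\eta^\circ)$. Take $f^*(x)=\langle e_{n+1},x\rangle$.

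This modification adds one eigenvalue $\lambda_*=(1+o_P(1))/(4\eta^\circ)$, with $\theta_*^2=\lambda_*$. All other coordinates of $f^*$ vanish. Let $m=\lceil at/\log r\rceil$. The chance of meeting $e_{n+1}$ within $m$ reads is at most $m/\eta^\circ=o(1)$. The two designs therefore remain indistinguishable from $m$ reads, even with the responses.

The remaining statements hold with probability tending to one. By (4) and (11), design 0 has $t/4\le\tau\le t$, and design 1 has $\tau\ge\kappa t$. Since $\pi_1\ne0$, design 1 also has $\tau=O(t)$.

*Stopping late under design 0.* The function
$$
3\min\{v,v_0\}-2\min\{v,v_0/2\}-\min\{v,2v_0\}
$$
is a linear combination of gauges. It is non-negative, supported on $[v_0/2,2v_0]$, and attains its maximum $v_0$ at $v_0$. Lemma 4(i) and (11) therefore give at least $r/v_0$ indices with $t\lambda_j\in[v_0/2,2v_0]$.

These indices have $\theta_j=0$. If $\eta_k\ge\eta^\circ$, they also have $1-\varrho_{kj}\ge1/4$ by (2). By (1) and the law of large numbers, simultaneously for all such $k$,
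$$
\|f_k-f^*\|_n^2\ge\frac{\sigma^2r}{32\,nv_0}=\frac1{128e^2\sqrt a\,t}\ge\frac c{\sqrt a\,\tau}.
$$

*Stopping early under design 1.* If $\eta_k<\eta^\circ$, then $\varrho_{k*}\ge2/3$ by (2). Since $n\lambda_*\to\infty$, the noise in this coordinate is negligible. Simultaneously for all such $k$,
$$
\|f_k-f^*\|_n^2\ge\frac{\lambda_*}4\ge\frac{\sqrt a}{20\,t}\ge\frac{\kappa\sqrt a}{20\,\tau}\ge\frac c{\sqrt a\,\tau}.
$$

Let $E$ be the event that the rule halts within $m$ reads and $\eta_{\widetilde T}<\eta^\circ$. A run that stays within budget and has error below $c/(\sqrt a\,\tau)$ must lie in $E$ under design 0, and outside $E$ under design 1. We conclude as in Theorem 1(b). ∎

### 4.3 Proof of Proposition 1

Put $t=t_n$, $r=A/t$ and $s=m/t$. Draw pairs $(v_j,v_j')$ from a Poisson process on $(0,\infty)^2$, whose intensity will be $r$ times a bounded, compactly supported density.

Given this process, draw the design points independently. A point equals $e_j/\sqrt2$ with probability $2v_j/t$, equals $e_j$ with probability $v_j'/t$, and is zero otherwise. There are $O_P(r)$ pairs, and the total non-zero probability $\Pi$ has mean $O(r/t)=o(1)$. The construction is therefore well defined with probability tending to one.

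By exchangeability, the submatrix may be taken on the first $m$ points. The total variation distance between $\mathrm{Bin}(m,\Pi)$ and $\mathrm{Poisson}(m\Pi)$ is at most $\Pi$ [3]. Up to an error $o(1)$, the two kinds of points in direction $j$ thus occur independent numbers of times,
$$
N_j\sim\mathrm{Poisson}(2sv_j),\qquad N_j'\sim\mathrm{Poisson}(sv_j').
$$
The corresponding eigenvalue of the submatrix is $(N_j+2N_j')/(2n)$. The generating function of $N_j+2N_j'$ is
$$
\Gamma_z(v,v')=\exp\big(2sv(z-1)+sv'(z^2-1)\big).
$$
For every $z$, it satisfies the heat equation $\partial_v^2\Gamma_z=4s(\partial_{v'}-\partial_v)\Gamma_z$.

For $\psi\in C_c^\infty((0,\infty)^2)$, define
$$
\mu_s=-\partial_v^2\psi-4s(\partial_{v'}-\partial_v)\psi .
$$
Integration by parts gives $\int\Gamma_z\,\mu_s=0$ for all $z$. By the marking theorem, the intensities $r(\mu_s)_+$ and $r(\mu_s)_-$ produce exactly the same law for the multiset $\{N_j+2N_j'\}$. This proves the claim about total variation.

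It remains to choose $\psi$. Let $M=8\kappa$, and let $\Lambda$ be the compactly supported, piecewise linear function with
$$
-\Lambda''=2\delta_1-2(1-1/M)\delta_0-(2/M)\delta_M .
$$
Let $\psi$ be the convolution of $\Lambda(v)\,dv\otimes\delta_0$ with a smooth probability density supported in $(0,1/(16\kappa^2))^2$. Then
$$
\int\phi_1(v+v')\,(\mu_0)_+=2,\qquad\int\phi_\kappa(v+v')\,(\mu_0)_-\le\tfrac12 .
$$
For $s\le s_0(\kappa)$, the corresponding integrals for $\mu_s$ are at least $3/2$ and at most $3/4$. The integrals of $\phi_1(v+v')$ against $(\mu_s)_\pm$ also stay bounded away from zero and infinity.

Given the process, the eigenvalue $\lambda_j$ of $K$ in direction $j$ satisfies $\mathbb E|t\lambda_j-v_j-v_j'|=O(\sqrt{t/n})$. By Chebyshev's inequality, every gauge $h$ therefore satisfies
$$
r^{-1}\sum_jh(t\lambda_j)=\int h(v+v')\,(\mu_s)_\pm+o_P(1).
$$
The claims about $\tau$ follow from (4). ∎

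### 4.4 Proof of Proposition 2

We use the Duffin–Schaeffer inequality [4, Section 6.2]. It states that an entire function of exponential type at most $B$ that is real and bounded in modulus by $M$ on the real line has modulus at most $M\cosh(By)$ at $x+iy$.

Suppose that $F$ has type at most $2\sqrt b$, that $1\le F\le\kappa$ on $\mathbb R$, and that $F(i)=0$. Applying the inequality to $F-(\kappa+1)/2$ gives $\kappa+1\le(\kappa-1)\cosh(2\sqrt b)$. Equivalently,
$$
\kappa\ge\coth^2\sqrt b. \tag{12}
$$

Let $h(v)=v/(1+v)$. If $g\in\mathcal B_b$ and $h\le g\le\kappa h$, then (12) applies to the entire function $F(u)=g(u^2)/h(u^2)$. Conversely, with $B=2\sqrt b$, the function
$$
g(v)=h(v)\,\frac{\cosh B-\cos(B\sqrt v)}{\cosh B-1}
$$
has a removable singularity at $v=-1$. It belongs to $\mathcal B_b$ and satisfies $h\le g\le\coth^2(\sqrt b)\,h$.

Part (a) follows from Lemma 2 for the gauges $(h,\kappa h)$, using a constant multiple of $g$ with $b$ slightly below $a$. Part (b) follows from Lemmas 3 and 4 with $b$ slightly above $a$. ∎

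## 5 Discussion

We have determined how many design points are needed to locate the stopping time of [13], including the leading constant. The same quantity $\tau/\log d$ governs the prediction error of any stopping time chosen from a sub-sample. Reaching it requires more than the eigenvalues of the sub-sampled matrix.

These results have some limits. We count points read, rather than kernel evaluations or arithmetic operations. When $d$ is much smaller than $\tau$, leverage score methods [14] read more points but evaluate fewer entries. Our lower bounds are worst-case over designs with a given order of $\tau$, and a particular class such as the Sobolev kernels may need fewer points. Theorem 2(b) does not apply to rules that monitor the iterates on the full data, such as the rule based on Stein's unbiased risk estimate in [13]. The threshold is asymptotic in $d$, and we have not studied the rule numerically.

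It would be interesting to find a closed form for $\kappa^*(a)$ when $a$ is large, and to decide whether Proposition 1 holds for kernels with constant diagonal.

## Appendix A: Proof of Lemma 1

**Continuity.** Monotonicity is clear. Suppose that $g\in\mathcal B_a$ lies between $\phi_1$ and $\phi_\kappa$, and let $0<\rho<1$. Then $g(\rho v)/\rho$ belongs to $\mathcal B_{\rho a}$ and lies between $\phi_1$ and $\phi_{\kappa/\rho}$. Hence
$$
\kappa^*(a)\le\kappa^*(\rho a)\le\kappa^*(a)/\rho .
$$
Together with the finiteness shown next, this proves continuity.

**The closed form.** Applying (12) to $F(u)=g(1+u^2)$ gives $\kappa^*(a)\ge\coth^2\sqrt a$. For the converse, put $B=2\sqrt a$, and consider the classical Chebyshev-type function
$$
g(v)=\frac{\cosh B-\cosh(B\sqrt{1-v})}{\cosh B-1}\in\mathcal B_a .
$$
On $[1,\infty)$, its values lie in $[1,\coth^2\sqrt a]$. On $[0,1]$, it is increasing and concave, with $g(0)=0$ and $g(1)=1$. Thus $v\le g(v)\le\min\{1,g'(0)v\}$ there.

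Since $g'(0)=\sqrt a\coth\sqrt a$, we obtain $\phi_1\le g\le\phi_\kappa$ with $\kappa=\coth^2\sqrt a$, provided that $\sqrt a\tanh^3\sqrt a\le1$. The left side is increasing in $a$, and is below $0.992$ at $a=2$. For Corollary 1, note that $\coth^2\sqrt2<1.27$.

**Upper bound for large $a$.** Let $H(u)=\min\{1,u^2\}$. Choose a real even Schwartz function $k$ of integral one whose Fourier transform is supported in $[-1,1]$. Put
$$
H_B(u)=\int H(u-z/B)\,k(z)\,dz,\qquad g(u^2)=H_B(u)-H_B(0).
$$
Then $g\in\mathcal B_a$. Since $H$ is Lipschitz, $|g(u^2)-H(u)|\le C/B$.

Moreover, $H''=2\cdot1_{(-1,1)}-2\delta_1-2\delta_{-1}$, so $H_B''=2+O(1/B)$ uniformly on $[-\frac12,\frac12]$. Integrating twice gives $|g(u^2)-u^2|\le Cu^2/B$ on this interval. Hence $|g-\phi_1|\le(C/B)\phi_1$ everywhere. Dividing $g$ by $1-C/B$ shows that $\kappa^*(a)\le1+O(1/B)$.

**Lower bound for large $a$.** Choose a real Schwartz function $\psi$ whose Fourier transform vanishes on $[-2,2]$, and such that $\int|z|\psi(z)\,dz\ne0$. This is possible because the Fourier transform of $|z|$ does not vanish away from the origin.

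Suppose that $g\in\mathcal B_a$ lies between $\phi_1$ and $\phi_\kappa$, so that $|g-\phi_1|\le\kappa^2-1$. The function $z\mapsto g((1+z/B)^2)$ is bounded and has type at most one. It therefore integrates to zero against $\psi$, as do $1$ and $z$. By dominated convergence,
$$
B(\kappa^2-1)\|\psi\|_1\ge\Big|B\int\big(H(1+z/B)-1\big)\psi(z)\,dz\Big|\longrightarrow\Big|\int|z|\psi(z)\,dz\Big|>0 .
$$
Hence $\kappa^*(a)-1\ge c/B$ for large $B$. ∎

## Appendix B: Auxiliary lemmas for Theorem 1

### B.1 Proof of Lemma 3

Work in the Banach space $C[0,\infty]$. Let $\mathcal V$ be the subspace of ratios $g/\phi_1$, where $g\in\mathcal B_b$ has a limit at $+\infty$. The set
$$
\mathcal O=\{F:\ h_0/\phi_1<F<(1+\epsilon)h_1/\phi_1\text{ on }[0,\infty]\}
$$
is non-empty, open and convex. By assumption, it is disjoint from $\mathcal V$.

The Hahn–Banach and Riesz theorems give a non-zero signed measure $\mu$ on $[0,\infty]$ that annihilates $\mathcal V$ and is non-negative on $\mathcal O$. Taking the infimum over $\mathcal O$ yields
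$$
\int\frac{h_0}{\phi_1}\,d\mu_+\ge(1+\epsilon)\int\frac{h_1}{\phi_1}\,d\mu_- .
$$
Since $\mu\ne0$, the first integral strictly exceeds the second.

For $\delta\le b$, the functions $(1-\chi(\delta v))/\phi_1(v)$ belong to $\mathcal V$. As $\delta\to0$, they converge boundedly to the indicator of $\{\infty\}$. Hence $\mu(\{\infty\})=0$. Define measures on $[0,\infty)$ by
$$
d\pi_0=\frac{v\,\chi(\delta v)}{\phi_1(v)}\,d\mu_+,\qquad d\pi_1=\frac{v\,\chi(\delta v)}{\phi_1(v)}\,d\mu_- .
$$
All their moments are finite. For small $\delta$, dominated convergence gives $\int\bar h_0\,d\pi_0>\int\bar h_1\,d\pi_1$, and $b'=(\sqrt b-\sqrt\delta)^2$ exceeds $a$.

For $y\le b'$, the function $\chi(\delta v)(1-\mathcal J(vy))$ lies in $\mathcal B_b$ and tends to zero at infinity. The pair is therefore $b'$-matched. Multiplying both measures by a suitable constant completes the proof. ∎

### B.2 Proof of Lemma 4

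**Construction.** Put $m=\lceil at/\log r\rceil$ and $s=m/t=(a+o(1))/\log r$. Choose $\epsilon>0$ with $b/a>1+4\epsilon$, and let $L=\lceil r^\epsilon\rceil$. Define
$$
\widetilde\pi_i(dv)=\pi_i(dv)+sL^{-3}\,v\,1\{v\le2L/s\}\,dv .
$$
The added measure is the same for both values of $i$, and its mass is $2/(sL)=o(1)$.

Let $\{v_j\}$ be a Poisson process on $(0,\infty)$ with intensity $r\,\widetilde\pi_i(dv)/v$. Given this process, assign the $n$ points independently as follows:

- with probability $v_j/t$, the point joins class $j$;
- with probability $r\pi_i(\{0\})/t$, it forms a class of its own;
- otherwise, it is the zero vector.

The total non-zero probability $\Pi$ has mean $O(r/t)=o(1)$. On the negligible event $\Pi>1$, let all points be zero. Finally, send the occupied classes to $e_1,\dots,e_n$ by a uniformly random injection. The design is exchangeable and has $o_P(n)$ non-zero points. The non-zero eigenvalues of $K$ are the relative frequencies of the classes.

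**Proof of (i).** For a non-zero point $l$, let $V_l$ be the parameter $v_j$ of its class, with $V_l=0$ in the second case above. Let $\widehat V_l$ be $t$ times the relative frequency of its class. Then
$$
\sum_jh(t\lambda_j)=\frac tn\sum_l\bar h(\widehat V_l).
$$
Given $V_l=v$, the variable $\widehat V_l$ has the law of $(t/n)(1+\mathrm{Bin}(n-1,v/t))$. Hence $\mathbb E(\widehat V_l-v)^2\le(t/n)^2+vt/n$. Since $\bar h$ is continuous and vanishes at infinity, $\mathbb E|\bar h(\widehat V_l)-\bar h(v)|\to0$ uniformly in $v$. The expected number of non-zero points is $O(nr/t)$, so replacing $\widehat V_l$ by $V_l$ changes the sum by $o_P(r)$.

Given the Poisson process, the new sum has variance at most $\bar h(0)^2\,\Pi\,t^2/n=o_P(r)$. Its conditional mean is $\sum_jh(v_j)+r\pi_i(\{0\})\bar h(0)$. By Campbell's formulas, this mean has expectation $r\int\bar h\,d\widetilde\pi_i$ and variance $O(r)$. This proves (i).

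**Proof of (ii).** For $k\ge1$, let $\Phi_k$ be the number of classes that occur exactly $k$ times among the first $m$ points. The law of these points is invariant under permutations of the positions and of the basis vectors. It therefore suffices to compare the laws of $(\Phi_k)_{k\ge1}$.

As in Section 4.3, replace the binomial number of non-zero points by a Poisson number. The cost in total variation is at most $\mathbb E\Pi=o(1)$. Write $p_k(x)=e^{-x}x^k/k!$. By the marking theorem, the $\Phi_k$ are now independent Poisson variables with means $rq_{ik}$, where
$$
q_{ik}=\int\frac{p_k(sv)}v\,\widetilde\pi_i(dv).
$$
The Hellinger affinity of the two laws is $\exp\{-\frac r2\sum_k(\sqrt{q_{0k}}-\sqrt{q_{1k}})^2\}$. It remains to show that the exponent tends to zero.

Put $\Delta_k=q_{0k}-q_{1k}$. The Laguerre polynomials $\mathsf L_k(y)=\sum_l\binom kl(-y)^l/l!$ are orthonormal for the weight $e^{-y}$, and satisfy $|\mathsf L_k(y)|\le e^{y/2}$ for $y\ge0$. The factorial moments of the Poisson law give $\sum_{k\ge0}p_k(x)\mathsf L_k(y)=\mathcal J(xy)$. Consequently,
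$$
\Psi(y):=\int\frac{1-\mathcal J(svy)}v\,d(\pi_0-\pi_1)(v)=\sum_{k\ge1}\Delta_k\big(1-\mathsf L_k(y)\big).
$$
The interchange is valid because $\sum_{k\ge1}p_k(sv)/v\le s$. The same bound gives $\sum_k|\Delta_k|<\infty$, so the series converges in $L^2(e^{-y}dy)$.

By (7), $\Psi$ vanishes on $[0,b/s]$. Also $|\Psi(y)|\le Csy$ for all $y\geq0$. For large $n$, orthonormality gives
$$
\sum_{k\ge1}\Delta_k^2\le\int_{b/s}^\infty\Psi(y)^2e^{-y}\,dy\le Ce^{-b/s}\le Cr^{-1-4\epsilon}.
$$

For $k<L$, the added measure ensures that $q_{ik}\ge L^{-3}\int_0^{2L}p_k(x)\,dx\ge L^{-3}/2$. The last step is Markov's inequality for a gamma variable with mean $k+1\le L$. Thus
$$
r\sum_{k<L}(\sqrt{q_{0k}}-\sqrt{q_{1k}})^2\le rL^3\sum_k\Delta_k^2=O(r^{-\epsilon}).
$$

For the remaining terms, fix an integer $p>1/\epsilon$. The $p$th moment of a $\mathrm{Poisson}(x)$ variable is at most $C_p(x+x^p)$, and $\pi_0,\pi_1$ have finite moments. Therefore
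$$
r\sum_{k\ge L}(\sqrt{q_{0k}}-\sqrt{q_{1k}})^2\le r\sum_{k\ge L}|\Delta_k|=O(rL^{-p})=o(1).
$$
The affinity tends to one, which proves (ii). ∎
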